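# Continuous incomplete preferences and economic equilibria: dense existence without generic existence

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study finite exchange economies with consumption set $\mathbb R^C_+$ and strictly positive endowments. Weak preferences are reflexive, transitive, strongly monotone and continuous, in the sense of closed contour sets, but they need not be complete. If they are also strictly convex, an equilibrium exists for a dense set of endowments. Our main result is that "dense" cannot be improved to "generic". We construct strictly convex preferences for five households over four goods, only one of them incomplete, such that almost every endowment in a nonempty open set has no equilibrium, and not even a quasi-equilibrium. Finally, a variational inequality gives an equilibrium for every endowment if each preference either is convex with a lower semicontinuous upper contour map, or is the unanimity relation of a family of continuous, monotone, quasiconcave utility functions.

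**Keywords:** General equilibrium, Incomplete preferences, Variational inequality problem, Generic existence.

**JEL Classification:** C62, D11, D51.

## 1 Introduction

This paper asks whether completeness can be deleted from the Arrow–Debreu existence theorem [2], [7] while the other axioms on preferences are left as they are. We show that it cannot, even for generic endowments, and we give conditions under which existence is recovered.

Since Mas-Colell [19] and Gale and Mas-Colell [13], it has been customary to say that existence needs neither completeness nor transitivity. Those theorems, however, impose openness on the *strict* preference. Debreu's continuity axiom asks instead that the contour sets of the *weak* preference be closed. For complete preferences, closed weak contour sets and open strict contour sets are the same requirement. Schmeidler [22] showed that a nontrivial transitive preference on a connected space which has both properties must be complete.

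Incomplete preferences satisfying Debreu's axiom therefore form a separate class. It contains the Pareto ranking of a household with several members and, more generally, every preference with a continuous multi-utility representation [11]. In this class a limit of optimal choices need not be optimal [14], so the usual fixed point argument is not available.

Our starting point is the work of Donato and Villanacci [8]. They derive the strict preference from a weak one and obtain equilibria from a variational inequality. Their main continuity hypotheses are lower semicontinuity and a mild "openness like" condition along segments. We observe that even this condition forces a continuous, transitive and monotone preference to be complete. This raises the question of what remains when one or both hypotheses are removed.

For continuous, reflexive, transitive and strongly monotone preferences on $\mathbb R^C_+$, and strictly positive endowments, we prove the following.

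1. With four goods, five households and strictly convex preferences, quasi-equilibria may fail to exist for almost every endowment in a nonempty open set (Theorem 9).
2. With strictly convex preferences, equilibria always exist for a dense set of endowments (Theorem 10). Thus "almost every" in the first result cannot be replaced by "every". If preferences are also semialgebraic, existence is generic (Corollary 14).
3. With convex and lower semicontinuous preferences, equilibria exist for every endowment, without any openness condition. The same holds for intersections of such preferences (Theorem 11).

Incomplete preferences thus differ from incomplete markets. There, Hart's example of nonexistence [16] was shown by Duffie and Shafer [9] to be exceptional among smooth economies.

Section 2 introduces the assumptions and a normal operator suited to closed preferences. Section 3 states the three theorems and proves the two existence results. Section 4 proves the nonexistence result. Section 5 relates our results to the literature. Auxiliary facts and a further example are collected in the Appendix.

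## 2 Continuous preferences and an associated normal operator

Let $X=\mathbb R^C_+$. We write $\mathbf 1_c$ for the $c$-th unit vector, $\mathbf 1=(1,\dots,1)$ and $\Delta=\{p\in\mathbb R^C_+:p\cdot\mathbf 1=1\}$. The notation $y\gg x$ means that $y^c>x^c$ for every $c$.

**Definition 1** *A preference is a binary relation $\succeq$ on $X$. We write $y\succ x$ if $y\succeq x$ and not $x\succeq y$, and we set*
$$R(x)=\{y:y\succeq x\},\qquad L(x)=\{y:x\succeq y\},\qquad P(x)=\{y:y\succ x\}.$$
*A point $x\in S\subseteq X$ is maximal in $S$ if $P(x)\cap S=\varnothing$. A vector $p\in\Delta$ supports $\succeq$ at $x$ if $p\cdot y\ge p\cdot x$ for every $y\in R(x)$.*

**Assumptions**

(A1) $\succeq$ is reflexive and transitive.

(A2) (*Continuity*) $R(x)$ and $L(x)$ are closed for every $x$.

(A3) (*Convexity*) $R(x)$ is convex for every $x$.

(A3\*) (*Strict convexity*) If $y,z\in R(x)$, $y\ne z$ and $t\in(0,1)$, then $ty+(1-t)z\succ x$.

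(A4) (*Monotonicity*) $y\ge x$ implies $y\succeq x$, and $y\gg x$ implies $y\succ x$.

(A4\*) (*Strong monotonicity*) $y\ge x$ and $y\neq x$ imply $y\succ x$.

(A5) (*Lower semicontinuity*) If $x_n\to x$ and $y\in R(x)$, there are $y_n\in R(x_n)$ with $y_n\to y$.

**Definition 2** *A preference is regular if it satisfies (A1), (A2), (A3), (A4) and (A5). The intersection of a nonempty family $(\succeq^i)_{i\in I}$ is defined by $y\succeq x\Leftrightarrow y\succeq^i x$ for all $i\in I$.*

**Remark 3**

1. Under (A1), Assumption (A3\*) implies (A3), and (A4\*) implies (A4).
2. Under (A1), (A2) and (A4), $R(x)$ is the closure of $P(x)$. Hence (A5) is equivalent to lower semicontinuity of $P$, which is Assumption (ii) of [8].
3. Call a function $u$ monotone if $y\gg x$ implies $u(y)>u(x)$. Suppose that $y\succeq x$ means $u_i(y)\ge u_i(x)$ for finitely many continuous monotone functions $u_i$. Then (A5) holds: if $y\succeq x$ and $t>0$, then $y+t\mathbf 1\succeq x'$ for all $x'$ near $x$. In particular, a continuous, monotone, quasiconcave utility function represents a regular preference.

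The next result is a variant of Schmeidler's theorem [22]. Its first condition is the openness like assumption of [4], [15] and [8].

**Proposition 4** *Let $\succeq$ satisfy (A1), (A2) and (A4). Each of the following conditions implies that $\succeq$ is complete.*

1. *For any $x\in X$, $y\in P(x)$ and $z\in X\setminus\{y\}$, the segment $[z,y)$ meets $P(x)$.*
2. *For any $y\in X$, the set $\{x:y\succ x\}$ is open in $X$.*

**Proof.** Suppose that $y\notin R(x)$. We show that $x\succeq y$.

1. Let $t>0$ be the least number with $y+t\mathbf 1\succeq x$. The segment $[y,y+t\mathbf 1)$ misses $R(x)$, so $y+t\mathbf 1\notin P(x)$. Hence $x\succeq y+t\mathbf 1\succeq y$.

2. Let $\lambda<1$ be the greatest number in $[0,1]$ with $y\succeq\lambda x$. Openness excludes $y\succ\lambda x$. Hence $x\succeq\lambda x\succeq y$. ■

Without openness, a supporting price may leave a strictly better bundle on the budget hyperplane. We therefore use a family of operators, each of which keeps track of one reference bundle.

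**Definition 5** *For $a,x\in X$, let $G_a(x)$ be the set of $g\in\mathbb R^C_+$ such that*
$$g\cdot x=1,\qquad g\cdot y\ge1\ \text{ for all }y\in R(x),\qquad g\cdot a\ge 1\ \text{ if }x\notin R(a).$$

**Proposition 6** *If $\succeq$ is regular, then $G_a$ is convex valued and has closed graph in $X\times\mathbb R^C$. Moreover, $G_a(x)\neq\varnothing$ for every $x\gg0$.*

**Proof.** Convexity is clear. Let $x_n\to x$ and $g_n\to g$, with $g_n\in G_a(x_n)$. The first condition passes to the limit, and so does the second by (A5). The third does as well, because $x\notin R(a)$ implies $x_n\notin R(a)$ for large $n$.

Now let $x\gg0$. We use the following case of the separation theorem. If $S$ is nonempty and convex, $S+\mathbb R^C_+\subseteq S$ and $x\notin\operatorname{Int}S$, then some $q\in\Delta$ satisfies $q\cdot z\ge q\cdot x$ for all $z\in S$.

If $x\in R(a)$, apply this to $S=R(x)$. That set contains no $\lambda x$ with $0\le\lambda<1$, by (A4).

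If $x\notin R(a)$, let $t<1$ be the greatest number in $[0,1]$ with $x\succeq ta$, and choose $t_n\in(t,1]$ with $t_n\to t$. Since $x\notin R(t_na)$, there are $q_n\in\Delta$ with $q_n\cdot z\ge q_n\cdot x$ on $R(t_na)$. Along a subsequence, $q_n\to q$. By (A5), $q\cdot z\ge q\cdot x$ on $R(ta)$. This set contains both $R(x)$ and $a$.

In either case, $q/(q\cdot x)\in G_a(x)$. ■

## 3 Existence of equilibria in an exchange economy

### 3.1 Definition of equilibrium and main results

There are $H$ households. Household $h$ has a preference $\succeq_h$ on $X$ and an endowment $e_h\gg0$. We write $e=(e_h)_h\in E:=\mathbb R^{CH}_{++}$ and $\omega=\sum_he_h$.

**Definition 7** *Let $(x,p)\in X^H\times(\mathbb R^C\setminus\{0\})$ satisfy $\sum_hx_h=\omega$ and $p\cdot x_h\le p\cdot e_h$ for every $h$. It is an equilibrium at $e$ if, for every $h$,*
$$y\succ_hx_h\ \Rightarrow\ p\cdot y>p\cdot e_h .$$
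*It is a quasi-equilibrium if the same implication holds with $\ge$ in place of $>$.*

**Remark 8** At a quasi-equilibrium, market clearing gives $p\cdot x_h=p\cdot e_h$. Under (A1) and (A4), $y\succeq_hx_h$ implies $y+t\mathbf 1\succ_hx_h$ for all $t>0$, and hence $p\cdot y\ge p\cdot x_h$. In particular $p\geq0$. We may therefore take $p\in\Delta$, and then $p$ supports each $\succeq_h$ at $x_h$.

**Theorem 9** *Let $C=4$ and $H=5$. There exist preferences satisfying (A1), (A2), (A3\*) and (A4\*), a nonempty open set $O\subseteq E$, and a set $Z$ of Lebesgue measure zero and of first category, such that there is no quasi-equilibrium at any $e\in O\setminus Z$. Four of the preferences are represented by the same continuous, strictly concave utility function.*

**Theorem 10** *Let every $\succeq_h$ satisfy (A1), (A2), (A3\*) and (A4\*). Then the endowments at which an equilibrium exists are dense in $E$. They can be reached from any $e\in E$ by an arbitrarily small change in the endowment of any one given household.*

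**Theorem 11** *Let every $\succeq_h$ satisfy (A4\*) and be the intersection of a nonempty family of regular preferences. Then an equilibrium exists at every $e\in E$.*

The family in Theorem 11 may have a single member. By Remark 3, it may also be given by any set of continuous, monotone, quasiconcave utility functions.

### 3.2 The Variational Inequality problem

**Definition 12** *A set-valued function $G:\mathbb R^C_{++}\rightrightarrows\mathbb R^C_+$ is admissible if it has nonempty convex values, its graph is closed in $\mathbb R^C_{++}\times\mathbb R^C$, and $g\cdot x=1$ whenever $g\in G(x)$.*

Fix $e\in E$ and an admissible $G_h$ for each $h$. Let $M=\max_c\omega^c+H+1$. For $\delta\in(0,1)$, let $Y_\delta=[\delta,M]^{CH}\times\Delta$. The problem is to find $(x,p)\in Y_\delta$ and $g_h\in G_h(x_h)$ such that
$$\sum_h\big(p-(p\cdot e_h)g_h\big)\cdot(y_h-x_h)+\Big(\omega-\sum_hx_h\Big)\cdot(q-p)\ge0\quad\text{for all }(y,q)\in Y_\delta. \tag{1}$$

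**Proposition 13** *There are sequences $x_h^n\gg0$, $p^n\in\Delta$ and $g^n_h\in G_h(x_h^n)$ such that*
$$p^n\ge(p^n\cdot e_h)\,g_h^n\quad\text{for all }h,n, \tag{2}$$
*and $(x^n,p^n)$ converges to some $(x,p)\in X^H\times\Delta$ with*
$$p\cdot x_h=p\cdot e_h\ \text{ for all }h,\qquad\sum_hx_h\le\omega. \tag{3}$$
*If $p\gg0$, then $\sum_hx_h=\omega$.*

**Proof.** On $[\delta,M]^C$, the values of $G_h$ lie in $[0,1/\delta]^C$. The operator in (1) is therefore bounded, with closed graph and nonempty convex values. By Proposition 23 in the Appendix, (1) has a solution.

Put $f_h=p-(p\cdot e_h)g_h$. Varying one coordinate of $y$ in (1) gives
$$f_h^c>0\Rightarrow x_h^c=\delta,\qquad f_h^c<0\Rightarrow x_h^c=M .$$
Since $g_h\cdot x_h=1$ and $f_h\le p$, it follows that
$$p\cdot(x_h-e_h)=f_h\cdot x_h\le\delta .$$
Varying $q$ gives
$$\max_c\Big(\sum_hx_h^c-\omega^c\Big)=p\cdot\Big(\sum_hx_h-\omega\Big)\le H\delta .$$
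Hence every $x_h^c$ is less than $M$, and so $f_h\ge0$. This proves (2), and also $0\le p\cdot(x_h-e_h)\le\delta$.

Letting $\delta\to0$ and extracting a convergent subsequence gives (3). The last assertion follows from (3), since $p\cdot(\omega-\sum_hx_h)=0$. ■

### 3.3 Existence for a dense set of endowments

**Proof of Theorem 10.** Fix $e\in E$ and $\eta>0$.

*Step 1. For each $h$ there is a continuous $q_h:X\to\mathbb R^C_{++}$ such that*
$$y\in R_h(z)\ \text{ and }\ \|y-z\|\ge\eta\quad\Rightarrow\quad q_h(z)\cdot(y-z)>0. \tag{4}$$

Let $T(z)=\{d:\|d\|=\eta,\ z+d\in R_h(z)\}$. This set is compact and contains every $\eta\mathbf 1_c$. By (A3\*), $z$ is an extreme point of $R_h(z)$, so $0\notin\operatorname{conv}T(z)$. Hence some $q_z$ satisfies $q_z\cdot d>0$ on $T(z)$.

By Proposition 25 in the Appendix, $R_h$ has closed graph. The same inequality therefore holds on $T(z')$ for all $z'$ near $z$. A partition of unity gives a continuous $q_h$ with $q_h(z)\cdot d>0$ for all $z$ and all $d\in T(z)$. In particular $q_h(z)\gg0$. Convexity of $R_h(z)$ gives (4).

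*Step 2. Affordable improvements are small.*

Apply Proposition 13 to $G_h(z)=\{q_h(z)/(q_h(z)\cdot z)\}$. At the limit, $p\cdot x_h=p\cdot e_h>0$, so $x_h\ne0$. Then (2) yields
$$p\ \ge\ (p\cdot e_h)\,\frac{q_h(x_h)}{q_h(x_h)\cdot x_h}\ \gg\ 0 .$$
Thus $\sum_hx_h=\omega$. By (4), every point of the nonempty compact set
$$S_h=\{y\in R_h(x_h):p\cdot y\le p\cdot e_h\}$$
is at distance less than $\eta$ from $x_h$.

*Step 3. Adjustment of one endowment.*

By Proposition 24 in the Appendix, $S_h$ has a maximal element $y_h$. By transitivity, $y_h$ is maximal in the whole budget set. By (A4\*), $p\cdot y_h=p\cdot e_h$.

Add $d=\sum_h(y_h-x_h)$ to the endowment of the given household. We have $p\cdot d=0$ and $\|d\|<H\eta$. Budget sets are unchanged, and total resources become $\sum_hy_h$. Thus $(y,p)$ is an equilibrium at the new endowment, which lies in $E$ when $\eta$ is small. ■

**Corollary 14** *Under the assumptions of Theorem 10, suppose that every $\succeq_h$ is a semialgebraic subset of $X\times X$. Then equilibria exist on an open dense subset of $E$ of full measure.*

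**Proof.** By the Tarski–Seidenberg theorem, the set of endowments without an equilibrium is semialgebraic. It has empty interior by Theorem 10. The closure of a semialgebraic subset of $\mathbb R^{CH}$ with empty interior has dimension less than $CH$; see [5], Chapter 2. ■

Appendix 6.2 shows that the exceptional set in Corollary 14 can be nonempty.

### 3.4 Existence for every endowment

**Proof of Theorem 11.**

*Step 1. Construction of the operator.*

Fix $h$, and let $\succeq_h$ be the intersection of the regular preferences $(\succeq^i)_{i\in I}$. For each $a\in\mathbb Q^C_+$, the set $X\setminus R_h(a)$ is the union of the relatively open sets $X\setminus R^i(a)$. Countably many of them already cover it.

We can therefore list pairs $(\succeq^k,a^k)_{k\ge1}$, with $\succeq^k$ in the family, so that
$$a\in\mathbb Q^C_+,\ z\notin R_h(a)\quad\Rightarrow\quad a^k=a\ \text{ and }\ z\notin R^k(a)\ \text{ for some }k. \tag{5}$$
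Let $G_h^k$ be the operator of Definition 5 for $(\succeq^k,a^k)$. For $z\gg0$, set
$$G_h(z)=\Big\{\sum_{k\ge1}2^{-k}g^k:\ g^k\in G_h^k(z)\text{ for all }k\Big\}.$$

By Proposition 6, $G_h$ has nonempty convex values, and its elements satisfy $g\cdot z=1$. Near any $z\gg0$, the sets $G_h^k$ are bounded uniformly in $k$. A diagonal subsequence and dominated convergence then show that $G_h$ has closed graph. Thus $G_h$ is admissible.

*Step 2. Passage to the limit.*

Apply Proposition 13, and write $g_h^n=\sum_k2^{-k}g_h^{k,n}$ with $g_h^{k,n}\in G_h^k(x_h^n)$. Since $p^n\cdot e_h\ge\min_ce_h^c>0$, inequality (2) bounds the sequence $(g_h^{k,n})_n$ for each $h$ and $k$.

Along a diagonal subsequence, $g_h^{k,n}\to g_h^k$ for all $h$ and $k$. By Proposition 6, $g_h^k\in G_h^k(x_h)$, even if $x_h$ lies on the boundary of $X$. Taking limits in (2), first for finite partial sums, gives
$$p\ge(p\cdot e_h)\sum_k2^{-k}g_h^k. \tag{6}$$

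*Step 3. Maximality and market clearing.*

Let $y\succ_hx_h$. Then $y\succeq^kx_h$, and so $g_h^k\cdot y\ge1$, for every $k$.

Moreover, $y$ lies outside the closed set $L_h(x_h)$. Hence there are $\lambda\in(0,1)$ and $a\in\mathbb Q^C_+$ with $a\le\lambda y$ and $a\notin L_h(x_h)$. This means that $x_h\notin R_h(a)$. For the index $k$ given by (5),
$$\lambda\, g_h^k\cdot y\ge g_h^k\cdot a\ge1 ,$$
so $g_h^k\cdot y>1$. By (6), $p\cdot y>p\cdot e_h$.

Taking $y=x_h+\mathbf 1_c$ and using (3), we get $p\gg0$. Hence markets clear, and $(x,p)$ is an equilibrium. ■

## 4 Nonexistence of equilibria for almost every endowment in an open set

In this section $C=4$, the households are $0,1,\dots,4$, and $\varepsilon\in(0,1/16]$ is a parameter. Let
$$\Lambda=\{x\in\mathbb R^4:x^1=x^2,\ x^3=x^4\}.$$

The idea is as follows. Household 0 has a complete preference up to a threshold, and uses four criteria above it. Above the threshold and outside a thin set $N$, its interior bundles can be supported only if some good is almost free.

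Each of the other households owns essentially one good. If a good is almost free, its owner cannot trade, and the loss of this customer keeps household 0 below the threshold. If instead household 0 is at or below the threshold, it behaves classically, and its gains from trade lift it above.

Hence household 0 must consume in $N$. The others consume in $\Lambda$, so $\omega$ must belong to $N+\Lambda$, which is a null set.

### 4.1 Definition of the incomplete preference and its properties

Let $\theta(t)=t+\log(1+t)$. This function is strictly concave, and
$$t-s\le\theta(t)-\theta(s)\le2(t-s)\qquad(0\le s\le t). \tag{7}$$
Fix $\gamma$ with
$$2\theta(19)+2\theta(21)<\gamma<4\theta(20), \tag{8}$$
and put
$$v(x)=\sum_{c=1}^4\theta(x^c)-\gamma,\qquad U=\{x\in X:v(x)>0\}.$$
The function $v$ and the convex set $U$ do not depend on $\varepsilon$.

Let $K\subseteq[0,1]$ be the Cantor set of numbers that have a decimal expansion using only the digits 0 and 9. For every $m$, it is covered by $2^m$ intervals of length $10^{-m}$. Let $F$ be its Cantor function. Thus $F$ is continuous, nondecreasing and locally constant off $K$, with $F(0)=0$ and $F(1)=1$.

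For $t\in\mathbb R$ and $n\ge1$, define
$$\kappa(t)=\lfloor t\rfloor+1+F(t-\lfloor t\rfloor),\qquad\kappa_n(t)=4^{-n}\kappa(4^nt),\qquad K_n=4^{-n}(K+\mathbb Z).$$
Each $\kappa_n$ is continuous, nondecreasing and locally constant off the closed set $K_n$. Moreover,
$$t\le\kappa_n(t)\le t+2\cdot4^{-n}. \tag{9}$$

Let $s_n=\varepsilon(1-2^{-n})\in[\varepsilon/2,\varepsilon)$. For $x\in U$, set
$$\varphi_1(x)=x^1+\varepsilon v(x),\qquad\varphi_c(x)=\inf_{n\ge1}\kappa_n\big(x^c+s_nv(x)\big)\quad(c=2,3,4). \tag{10}$$
The function $\varphi_1$ is strictly concave and strictly increasing in every coordinate.

**Proposition 15** *Near each point of $U$, the infimum in (10) is a minimum over a fixed finite set of indices. Each $\varphi_c$ is continuous, nondecreasing and quasiconcave on $U$, and*
$$x^c\le\varphi_c(x)\le x^c+\varepsilon v(x). \tag{11}$$

**Proof.** The claims about $\varphi_1$ are clear, so let $c\ge2$. Suppose that $v(x)\ge4\cdot2^{-n}/\varepsilon$. Then $(s_{n+1}-s_n)v(x)\ge2\cdot4^{-n}$. By (9), for every $m>n$,
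$$\kappa_m\big(x^c+s_mv(x)\big)\ \ge\ x^c+s_{n+1}v(x)\ \ge\ \kappa_n\big(x^c+s_nv(x)\big).$$
This proves the first assertion, and hence continuity.

Each term in (10) is a nondecreasing function of a concave increasing function. It is therefore nondecreasing and quasiconcave, and both properties pass to the infimum. Finally, (11) follows from (9), letting $n\to\infty$ for the upper bound. ■

**Definition 16** *We set $y\succeq_0x$ if one of the following holds:*

*a. $v(x)\le0$ and $v(y)\ge v(x)$;*

*b. $x,y\in U$ and $\varphi_c(y)\ge\varphi_c(x)$ for $c=1,\dots,4$.*

**Proposition 17** *The preference $\succeq_0$ satisfies (A1), (A2), (A3\*) and (A4\*).*

**Proof.** (A1) Reflexivity is clear. Let $z\succeq_0y\succeq_0x$. If $x\in U$, both comparisons are of type b, so $z\succeq_0x$. If $v(x)\le0$, then either $v(z)\ge v(y)\ge v(x)$ or $z\in U$. In both cases $z\succeq_0x$.

(A2) Suppose first that $x\in U$ and $y\succeq_0x$. By (11), $x\le y+\varepsilon v(y)\mathbf 1$. Then (7) gives
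$$v(x)\le(1+8\varepsilon)\,v(y). \tag{12}$$
Now let $y_n\succeq_0x_n$ and $(x_n,y_n)\to(x,y)$. If $x\in U$, then (12) applies to $(x_n,y_n)$ for large $n$, so $y\in U$. Continuity of the $\varphi_c$ then gives $y\succeq_0x$. If $v(x)\le0$, we take limits in $v(y_n)\ge\min\{v(x_n),0\}$ and get $v(y)\ge v(x)$. Thus $\succeq_0$ is closed in $X\times X$.

(A3\*) Let $y\neq z$ belong to $R_0(x)$, and let $w$ lie strictly between them. If $v(x)\le0$, then $v(w)>v(x)$. If $x\in U$, then $w\in U$, $\varphi_c(w)\ge\varphi_c(x)$ for all $c$, and $\varphi_1(w)>\varphi_1(x)$. In both cases $w\succ_0x$.

(A4\*) If $w\ge x$ and $w\ne x$, the same inequalities hold. ■

Define
$$N=\big\{x\in X:\ \text{for each }c\in\{2,3,4\}\text{ there is }n\text{ with }x^c+s_nv(x)\in K_n\big\}.$$

**Proposition 18** *Let $p\in\Delta$ support $\succeq_0$ at $x$.*

1. *If $x^c>0$, then $p^d\ge\frac\varepsilon4p^c$ for every $d$. If also $v(x)\le0$, then $p^d\ge\frac12p^c$ for every $d$.*
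2. *If $x\gg0$ and $v(x)\le0$, then $p$ is proportional to $\nabla v(x)$.*
3. *If $x\gg0$ and $x\in U\setminus N$, then $p^c\le2\varepsilon$ for some $c\in\{2,3,4\}$.*

**Proof.** 1. Let $d\ne c$, $0<\tau\le x^c$ and $T>0$, and put $y=x-\tau\mathbf 1_c+T\tau\mathbf 1_d$. By (7), $v(y)-v(x)\ge(T-2)\tau$. Whenever $y\succeq_0x$, we have $Tp^d\ge p^c$.

If $v(x)\le0$, then $T=2$ gives $y\succeq_0x$. If $x\in U$, take $T=4/\varepsilon$. Then $v(y)-v(x)\ge2\tau/\varepsilon$. Hence $y^i+sv(y)\ge x^i+sv(x)$ for every $i$ and every $s\ge\varepsilon/2$, and again $y\succeq_0x$.

2. Here $x$ minimizes $p\cdot y$ subject to $v(y)\ge v(x)$, and $\nabla v(x)\ne0$. The claim is the Lagrange condition.

3. Since $x\notin N$, there is $c\in\{2,3,4\}$ with $x^c+s_nv(x)\notin K_n$ for all $n$. By Proposition 15, $\varphi_c$ is constant near $x$. For small $\tau>0$, the bundle
$$y=x-\tau\mathbf 1_c+2\varepsilon\tau\sum_{d\ne c}\mathbf 1_d$$
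therefore lies in $U$ and satisfies $\varphi_c(y)=\varphi_c(x)$.

By (7), $v(y)\ge v(x)-2\tau$. Hence $y^d+sv(y)\ge x^d+sv(x)$ for all $d\ne c$ and $0\le s\le\varepsilon$. Thus $y\succeq_0x$, which gives $p^c\le2\varepsilon(1-p^c)$. ■

**Proposition 19** *The set $N+\Lambda$ is a countable union of compact Lebesgue null subsets of $\mathbb R^4$.*

**Proof.** The set $N$ is a countable union of compact sets $N'$, on each of which the indices $n_2,n_3,n_4$ in its definition are fixed. For such a set, let
$$\Psi(x)=x+v(x)\,(0,s_{n_2},s_{n_3},s_{n_4}).$$
By (7), $|v(x)-v(y)|\le8\|x-y\|_\infty$. Since $\varepsilon\le1/16$, we get
$$\|\Psi(x)-\Psi(y)\|_\infty\ge\tfrac12\|x-y\|_\infty .$$

The image $\Psi(N')$ is a bounded subset of $\mathbb R\times K_{n_2}\times K_{n_3}\times K_{n_4}$. It is covered by $O(10^m2^{3m})=O(80^m)$ cubes of side $10^{-m}$. Hence $N'$ is covered by $O(80^m)$ sets of diameter $O(10^{-m})$.

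A compact subset $\Lambda'$ of the plane $\Lambda$ is covered by $O(100^m)$ such sets. The compact set $N'+\Lambda'$ therefore has measure
$$O\big(80^m\,100^m\,10^{-4m}\big)=O(0.8^m)$$
for every $m$, and so it is null. ■

### 4.2 The other households

Let $\rho=\varepsilon/8$ and
$$f_1(t)=t+\varepsilon\log(1+t),\qquad f_2(t)=\min\{t,1\}+\varepsilon\log(1+t).$$
For $i=1,2$, put
$$\hat f_i(s,t)=(1-\rho)f_i(\min\{s,t\})+\rho f_i(\max\{s,t\}).$$
Households $1,\dots,4$ all have the utility function
$$u(x)=\hat f_1(x^1,x^2)+\hat f_2(x^3,x^4).$$

The function $\hat f_i$ is the minimum of $(1-\rho)f_i(s)+\rho f_i(t)$ and $\rho f_i(s)+(1-\rho)f_i(t)$. Hence $u$ is continuous, strictly concave and strictly increasing in every coordinate. Its preference satisfies (A1), (A2), (A3\*) and (A4\*).

For $p\in\Delta$, write $\alpha=p^1+p^2$ and $\beta=p^3+p^4$.

**Proposition 20** *Suppose that $p^d\ge\frac\varepsilon4p^c$ for all $c,d$, and let $x$ maximize $u$ subject to $p\cdot x\le w$. Then $x=(a,a,b,b)$ with $\alpha a+\beta b=w$, and:*

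1. *if $\beta>(1+\varepsilon)\alpha$, then $b=0$;*
2. *if $\alpha>(1+\varepsilon)\beta$, then $b\ge\min\{1,w/\beta\}$;*
3. *if $\beta\ge\varepsilon\alpha$, then $b\le1$.*

**Proof.** Suppose that $x^1>x^2$. Lower $x^1$ by a small $\tau>0$ and raise $x^2$ by $\varepsilon\tau/4$. The new bundle is affordable. Let $\sigma_1$ and $\sigma_2$ be the average slopes of $f_1$ over the intervals traversed by $x^1$ and $x^2$. By concavity, $\sigma_2\ge\sigma_1>0$. Utility changes by
$$(1-\rho)\frac\varepsilon4\tau\sigma_2-\rho\tau\sigma_1>0,$$
a contradiction. The other cases are analogous, so $x=(a,a,b,b)$.

The pair $(a,b)$ thus maximizes $f_1(a)+f_2(b)$ subject to $\alpha a+\beta b=w$. The slopes of $f_1$ on $[0,\infty)$ and of $f_2$ on $[0,1]$ lie in $[1,1+\varepsilon]$. Those of $f_2$ on $[1,\infty)$ are at most $\varepsilon/2$.

In case 1, moving expenditure from $b$ to $a$ raises utility whenever $b>0$. In case 3, it does so whenever $b>1$. In case 2, the opposite move raises utility whenever $b<1$ and $a>0$. ■

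### 4.3 Nonexistence of equilibrium

Let
$$\bar e_0=(18,18,22,22),\qquad\bar e_j=2\cdot\mathbf 1_j\quad(j=1,\dots,4).$$
These vectors sum to $(20,20,24,24)$. The set
$$O_\varepsilon=\{e\in E:\|e-\bar e\|_\infty<\varepsilon\}$$
is nonempty and open.

**Proposition 21** *For all sufficiently small $\varepsilon$, every quasi-equilibrium $(x,p)$ at any $e\in O_\varepsilon$ satisfies $x_0\in N$ and $x_1,\dots,x_4\in\Lambda$.*

**Proof.** Take $p\in\Delta$ as in Remark 8, and write $w_j=p\cdot e_j>0$.

*Step 1. Households $1,\dots,4$ consume in $\Lambda$.*

Their total wealth is at most $2+4\varepsilon\le9/4$, while $\omega^c>19$ for every $c$. Since $19/7>9/4$,
$$p^c\ge1/7\quad\Rightarrow\quad x_0^c>0. \tag{13}$$
In particular, household 0 consumes the most expensive good. By Proposition 18.1, $p^d\ge\frac\varepsilon4p^c$ for all $c,d$.

For $j\ge1$, the bundle $x_j$ maximizes $u$ on the budget set. Otherwise a better affordable bundle could be scaled down slightly, giving a better bundle of cost less than $w_j$. By Proposition 20, $x_j=(a_j,a_j,b_j,b_j)$. With $A=\sum_ja_j$ and $B=\sum_jb_j$, we have
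$$x_0=\omega-(A,A,B,B),\qquad\alpha A+\beta B=\sum_{j=1}^4w_j .$$

*Step 2. Passage to a limit.*

Suppose that the proposition fails. Then there are $\varepsilon_m\to0$, endowments in $O_{\varepsilon_m}$, and quasi-equilibria in which $x_0$ lies outside the corresponding set $N$. Passing to a subsequence, we may assume that prices and allocations converge. We may also assume that $v(x_0)\le0$ for all $m$, or that $v(x_0)>0$ for all $m$.

Denote limits by a star. Then $w_j^*=2p^{*j}$, and
$$x_0^*=(20-A^*,\,20-A^*,\,24-B^*,\,24-B^*),\qquad\alpha^*(A^*-2)+\beta^*(B^*-2)=0. \tag{14}$$

If $\alpha^*=0$, Proposition 20.1 gives $B^*=0$, which contradicts (14). Hence $r=\beta^*/\alpha^*$ is finite, and
$$A^*=2+r(2-B^*). \tag{15}$$

*Step 3. The case $v(x_0)\le0$ for all $m$ is impossible.*

By Proposition 18.1, every price is at least half the largest one, and hence at least $1/7$. By (13), $x_0\gg0$. By Proposition 18.2, $p$ is proportional to $\nabla v(x_0)$. In the limit,
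$$p^{*1}=p^{*2},\qquad p^{*3}=p^{*4},\qquad r=\frac{\theta'(24-B^*)}{\theta'(20-A^*)}>0. \tag{16}$$

By Proposition 20.3, $b_j^*\le1$ for all $j$. Thus $24-B^*\ge20\ge20-A^*$, and $r\le1$.

If $r=1$, then $A^*=0$ and $B^*=4$, because $\theta'$ is strictly decreasing. So $x_0^*=20\cdot\mathbf 1$. By (8), $v(x_0^*)>0$, a contradiction.

If $r<1$, then $w_1^*=w_2^*=\alpha^*>\beta^*=w_3^*=w_4^*$. Proposition 20.2 gives $b_j^*=1$ for all $j$. So $B^*=4$, and $A^*=2-2r$ by (15). Then (16) reads
$$r+\frac r{19+2r}=1+\frac1{21}.$$
The left side is strictly increasing in $r$ and equals the right side at $r=1$. This is again a contradiction.

*Step 4. The case $v(x_0)>0$ for all $m$ is impossible.*

Every coordinate of $x_0$ is less than 25, and $3\theta(25)<85<\gamma$. Hence $v(x_0)>0$ implies $x_0\gg0$. Since $x_0\notin N$, Proposition 18.3 applies for every $m$. It follows that $p^{*c}=0$ for some $c$.

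We first establish two bounds on $B^*$.

(a) *If $r>0$, then $B^*\le3$.* Proposition 20.3 gives $b_j^*\le1$ for all $j$. Moreover $b_c^*=0$, because $w_c^*=0$ and $\beta^*>0$.

(b) *If $r<1$, then $B^*\ge2$.* For large $m$, Proposition 20.2 applies. Each of the pairs $\{1,2\}$ and $\{3,4\}$ contains an index $j$ with $p^j\ge\beta/2$. For these two households, $w_j\ge(2-\varepsilon_m)p^j$, so $b_j\ge1-\varepsilon_m/2$.

Next, there is $t\in[1,4]$ with $A^*\ge t$ and $B^*\ge4-t$. This follows from (15) in each of four cases.

- If $r>1$, then $B^*=0$ by Proposition 20.1, and $A^*>4$. Take $t=4$.
- If $r=1$, then $A^*=4-B^*$, and $B^*\le3$ by (a). Take $t=4-B^*$.
- If $0<r<1$, then $2\le B^*\le3$ by (a) and (b), so $A^*\ge4-B^*$. Take $t=4-B^*$.
- If $r=0$, then $A^*=2$, and $B^*\ge2$ by (b). Take $t=2$.

By (14), $x_0^*\le(20-t,20-t,20+t,20+t)$. Concavity of $\theta$ and (8) now give
$$v(x_0^*)\le2\theta(20-t)+2\theta(20+t)-\gamma\le2\theta(19)+2\theta(21)-\gamma<0 .$$
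This contradicts $v(x_0^*)\ge0$. ■

**Proof of Theorem 9.** Fix $\varepsilon$ as in Proposition 21. Let $O=O_\varepsilon$ and
$$Z=\Big\{e\in\mathbb R^{20}:\sum_he_h\in N+\Lambda\Big\}.$$
The preferences have the stated properties by Proposition 17 and Section 4.2.

The map $e\mapsto\sum_he_h$ is linear and onto. By Proposition 19 and Fubini's theorem, $Z$ is a countable union of closed null sets. It is therefore null and of first category.

If there is a quasi-equilibrium at $e\in O$, Proposition 21 gives $\omega=x_0+\sum_{j\ge1}x_j\in N+\Lambda$. Hence $e\in Z$. ■

**Remark 22** By Theorem 10, the endowments in $O$ at which an equilibrium exists are dense in $O$, although they form a null set. By Theorem 11, $\succeq_0$ is not an intersection of regular preferences. In particular, it is incomplete and violates (A5). Thus (A5) cannot be removed from the hypotheses of Theorem 11, even if existence is required only for almost every endowment.

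## 5 Comparison with the available exchange economy results

### 5.1 Variational Inequality literature

The closest result is Proposition 53 of [8]. It allows general consumption sets, externalities and intransitive preferences, none of which we consider. However, it assumes condition 1 of Proposition 4. Among preferences satisfying (A1), (A2) and (A4), it therefore covers only complete ones. The results of [20] and [6] that pass from variational solutions to maximal elements assume open strict upper contour sets, which implies the same condition.

The full normal cone used in those papers is too large for our purpose. Following Example 1 of [14], consider the two criteria $x^1+x^2$ and $x^1+2x^2$, with endowment $(1,1)$. Equal prices support the preference at $(1,1)$, so this bundle solves the associated variational inequality on the budget set. Yet $(0,2)$ is affordable and strictly better. The weighted sum of operators in Section 3.4 excludes such solutions.

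The normalization $g\cdot x=1$ is the classical one for inverse demand. Variational formulations of equilibrium on a price-independent set were developed for concave utilities in [18].

### 5.2 Economic literature

#### 5.2.1 Results in terms of utility functions

If a household has finitely many concave criteria, the conclusion of Theorem 11 follows from the classical theorem applied to a positive weighted sum of them. See [10] for scalarization of incomplete preferences. This argument fails for quasiconcave criteria, since their sum need not be quasiconcave. Our proof adds normal operators instead of utility functions.

Every closed preorder on $X$ has a continuous multi-utility representation [11], and so $\succeq_0$ has one. Theorem 9 shows that such a representation does not ensure generic existence, even together with strict convexity and strong monotonicity of the preference.

#### 5.2.2 Results in terms of general preferences

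The theorems of [19], [13], [23] and [3], and that of [15] as stated in Proposition 58 of [8], assume at least one of the conditions in Proposition 4. They do not apply directly to any incomplete preference satisfying (A1), (A2) and (A4). Lower semicontinuity without openness is known to give quasi-equilibria; see [12]. The contribution of Theorem 11 is exact maximality, together with the extension to arbitrary intersections.

He and Yannelis [17] use the continuous inclusion property; see also [21]. The hypothesis of [17] implies that the existence of an affordable improvement persists under small changes in prices. This fails in the example of Section 5.1, where $(1,1)$ is maximal at prices $(1,1+t)$ for every $t\in(0,1)$, but not for $t=0$.

Gorno and Rivello [14] study closed incomplete preferences and give conditions under which limits of maximal elements are maximal. They do not prove existence of competitive equilibria. We know of no earlier counterpart of Theorems 9 and 10.

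We leave open whether generic existence holds with two or three goods. We also do not know whether, under the assumptions of Theorem 10, existence can fail for almost every endowment in the whole of $E$.

## 6 Appendix

### 6.1 Some auxiliary results

**Proposition 23** *(See [1], Theorem 8.1.) Let $Y\subseteq\mathbb R^l$ be nonempty, compact and convex. Let $\Phi:Y\rightrightarrows\mathbb R^l$ be upper semicontinuous, with nonempty, compact and convex values. Then there are $z\in Y$ and $f\in\Phi(z)$ with $f\cdot(y-z)\ge0$ for all $y\in Y$.*

A bounded set-valued function with closed graph is upper semicontinuous and compact valued. This is the case used in Proposition 13.

**Proposition 24** *(Wallace [24]) Under (A1) and (A2), every nonempty compact $S\subseteq X$ has a maximal element.*

**Proof.** As $x$ ranges over a chain in $S$, the compact sets $R(x)\cap S$ have the finite intersection property. Hence the chain has an upper bound in $S$, and Zorn's lemma applies. ■

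**Proposition 25** *Under (A1), (A2) and (A4), $\succeq$ is closed in $X\times X$.*

**Proof.** Let $y_n\succeq x_n$ and $(x_n,y_n)\to(x,y)$. Fix $t>0$ and $\lambda\in(0,1)$. For large $n$, we have $y+t\mathbf 1\ge y_n$ and $x_n\ge\lambda x$. Hence $y+t\mathbf 1\succeq\lambda x$. Now use (A2), letting first $t\to0$ and then $\lambda\to1$. ■

### 6.2 A semialgebraic economy without equilibrium

Failure at a single endowment is much easier to obtain than Theorem 9. Let $C=2$, $H=1$, $e=(2,2)$ and
$$S=\big\{y\in X:y^1+y^2\ge4+(\max\{2-y^1,0\})^2\big\}.$$
Define a semialgebraic preference by
$$R(x)=\begin{cases}\operatorname{conv}(\{x\}\cup S)+\mathbb R^2_+&\text{if }x\le e,\\ x+\mathbb R^2_+&\text{otherwise.}\end{cases}$$

We have $x\in R(x)$, and $y\in R(x)$ implies $R(y)\subseteq R(x)$. Thus (A1) holds. Since $S=(S\cap[0,8]^2)+\mathbb R^2_+$, the relation is closed, so (A2) holds.

For $x\ne e$, the point $x$ is the unique minimizer of $y^1+y^2$ on $R(x)$. On $R(e)=S$, the minimizers form the segment from $e$ to $(4,0)$. It follows that the relation is antisymmetric and that each $x$ is an extreme point of the convex set $R(x)$. Hence (A3\*) and (A4\*) hold.

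The only price in $\Delta$ that supports the preference at $e$ is $(1/2,1/2)$. At this price $(3,1)$ is affordable, and $(3,1)\succ e$. Therefore there is no equilibrium at $e$.
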